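# Adaptive Linear–Quadratic Control from a Single Trajectory: Optimal Regret under Finite and Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear–quadratic control of an unknown system along one trajectory, with i.i.d. noise $\varepsilon_t$ that may have infinite variance. We show that the optimal regret, defined as cumulative excess risk over the Riccati controller, is determined by the random walk $W_T=\sum_{t<T}Z_t\|\varepsilon_t\|$, where the $Z_t$ are independent standard Gaussians. We assume unconstrained inputs, a logarithmic noise moment, and a system in a known compact set of controllable pairs. The lower bounds also require a smoothness condition, which holds for Student noise and for any noise with an independent Gaussian component.

For every small $\delta$ and all large $T$, the minimax $(1-\delta)$-quantile of the regret equals that of $|W_T|$, up to constant factors in the value and in $\delta$. For a regularly growing rate $g$, almost sure regret $O(g(T))$ is attainable if and only if $W_T=O(g(T))$ almost surely. Hence, for $0<\gamma<2$, the almost sure rate $T^{1/\gamma}$ is attainable exactly when the noise has a finite $\gamma$-th moment. Under finite variance, the best almost sure rate is $\sqrt{T\log\log T}$. The optimal controller combines randomly signed impulses with a truncated estimator and needs no initial stabilizing gain.

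## 1 Introduction

The linear–quadratic regulator (LQR) is the basic model of learning while acting. A controller must estimate a system from the same trajectory whose cost it is trying to reduce. Under light-tailed noise, the resulting regret is of order $\sqrt T$ up to logarithmic factors. In finance and operational control, however, disturbances may have no variance. Lu et al. [2026] give excess-risk bounds for learning from one trajectory in this regime, including identification under a fixed feedback law. Their theory needs stationarity and mixing, and they leave open the case in which the learned policy changes the data.

Infinite variance changes the control problem in a way that robust estimation alone cannot repair. After a shock of size $M$, the controller must respond at once, and a gain error $\Delta$ costs about $\Delta^2M^2$. The information needed to make $\Delta$ small must be bought earlier, by deviating from the optimal policy. The tails therefore determine how much to explore. Expected costs are also infinite, so the usual lower-bound arguments are unavailable.

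**Main Contribution.** We characterize the optimal regret through the random walk $W_T$. All results concern i.i.d. noise, unconstrained inputs, and a known compact set of controllable systems.

1. We bound the tail of the regret above by the tail of $|W_T|$ plus burn-in terms, assuming only a logarithmic moment. For smooth noise densities, we prove a matching lower bound for every controller.
2. Under both noise conditions, we give a necessary and sufficient test for regularly growing almost sure rates. When it fails, every controller exceeds the rate almost surely on almost every system. To our knowledge, the resulting rate $\sqrt{T\log\log T}$ is new even for Gaussian noise.
3. Over laws with bounded $\gamma$-th moment, $0<\gamma<2$, we show that the minimax regret is of order $(T/\delta)^{1/\gamma}$ for small $\delta\gtrsim(\log T)^4/T$. Any controller with regret $O(\sqrt T)$ under Gaussian noise has worst-case regret at least of order $T^{2/\gamma-1/2}$ over such laws.

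**Related work.** Three lines of research are closest to ours.

*Regret in adaptive control.* Abbasi-Yadkori and Szepesvári [2011], Mania et al. [2019] and Simchowitz and Foster [2020] obtain $\sqrt T$ regret, up to logarithms, for Gaussian or sub-Gaussian noise. Simchowitz and Foster [2020] and Cassel et al. [2020] prove lower bounds in expectation. For Gaussian noise, Wang and Janson [2022] obtain $O_P(\sqrt T)$, and Lu and Mo [2023] give an almost sure bound with logarithmic factors. Our notion of regret follows Lai [1986] and Faradonbeh et al. [2018].

*Control and identification under heavy tails.* Faradonbeh et al. [2017] allow sub-Weibull noise, and Ito and Tsuchiya [2024] treat known systems with four noise moments. Identification has been studied with four moments and many trajectories [Kanakeri and Mitra, 2025], and with more than two moments and one trajectory [Yang and Shin, 2026]. Wang et al. [2025] propose heavy-tailed adaptive control as a direction for further work. We know of no earlier regret bound for an unknown LQR under infinite variance.

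*Techniques.* Large identification inputs appear in Chen and Hazan [2021], and randomized inputs against nearly arbitrary noise in Granichin [2004]. Our Lemma 1 is a quantitative form of the excitation lemma of Willems et al. [2005], and our location estimator is that of Huber [1964]. The lower bounds use the perturbation directions and gain derivative of Simchowitz and Foster [2020]. We combine these with a pointwise three-point likelihood inequality, which remains informative on rare events. The almost sure converse counts nearly disjoint stopping events, an idea that goes back to Farrell [1964].

## 2 Problem statement and preliminaries

Consider the system
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown $\theta=(A,B)$. The $\varepsilon_t$ are i.i.d. copies of $\varepsilon$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$ are known and $\|x\|_Q^2=x^\top Qx$. Matrices carry the Frobenius norm.

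A *controller* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed independent of the noise. These variables generate $\mathcal F_t$. The law of the seed and trajectory is $\mathbb P_\theta$.

For controllable $\theta$, the Riccati equation has a unique positive definite solution $P$, which is analytic in $\theta$ [Delchamps, 1984]. Put $H=R+B^\top PB$, $K=K(\theta)=-H^{-1}B^\top PA$ and $F=A+BK$. Then
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0,\tag{2}$$
$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2.\tag{3}$$
The *regret* is
$$\mathcal R_T=\sum_{t=0}^T\|u_t-Kx_t\|_H^2 .$$
For centered noise, (3) shows that each summand is the excess risk of $u_t$ under the loss $\ell(x_t,u)+\|Ax_t+Bu+\varepsilon\|_P^2$. This expected loss difference is finite even when the risk is infinite.

With independent standard Gaussians $Z_t$, independent of the noise, define
$$V_T=\sum_{t<T}\|\varepsilon_t\|^2,\qquad W_T=\sum_{t<T}Z_t\|\varepsilon_t\| .$$
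Given the noise, $W_T$ has law $N(0,V_T)$.

**Assumption 1** (Controllability and compactness). *The system lies in a known compact set $\Theta$ of controllable pairs, with nonempty interior.*

**Assumption 2** (Logarithmic moment). $\mathbb E\log(1+\|\varepsilon\|)<\infty$.

**Assumption 3** (Smoothness). *The noise has a positive density $f$, and there is $\mathcal I<\infty$ such that*
$$f(x+d)f(x-d)\ge e^{-\mathcal I\|d\|^2}f(x)^2\qquad\text{for all }x,d\in\mathbb R^n .$$

**Remark 1.** Assumption 3 is used only for lower bounds. It holds whenever $\log f(x)+\mathcal I\|x\|^2/2$ is convex. This includes multivariate Student laws. It also includes the sum of an *arbitrary* random vector and an independent $N(0,\sigma^2\mathrm{Id})$ vector, with $\mathcal I=\sigma^{-2}$.

Constants $c,C>0$ may change between occurrences. They may depend on $\Theta,Q,R$ and, where relevant, on $\mathcal I$, $\gamma$, the rate $g$ and the scale $s$ of Section 3. They never depend on $T$ or $\delta$.

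The regret also describes realized cost. Let $J_T=\sum_{t=0}^T\ell(x_t,u_t)+\|x_{T+1}\|_P^2$. Let $J_T^\star$ be its value for the Riccati controller $u=Kx$ under the same noise.

**Proposition 1** (Realized cost). *Suppose Assumption 1 holds, $\mathbb E\varepsilon=0$, and $\mathbb E\|\varepsilon\|^\gamma\le1$ for some $\gamma\in(1,2]$. For every controller and $T\ge1$, with probability at least $1-\delta$,*
$$|J_T-J_T^\star-\mathcal R_T|\le\tfrac12\mathcal R_T+C\delta^{-2/\gamma}T^{2/\gamma-1}.$$

For fixed $\delta$ the last term is $o(T^{1/\gamma})$. At that scale no controller improves on the Riccati controller, even with knowledge of the system.

Finally, (2) makes $F$ a strict contraction in $\|\cdot\|_P$, uniformly over $\Theta$, and $K$ is Lipschitz on $\Theta$. Hence there are $\kappa>0$ and $\rho\in(0,1)$ with the following property. Call $\theta'\in\Theta$ *safe* if $\|\theta'-\theta\|\le2\kappa$. Then every product of $j$ matrices $A+BK(\theta')$ with safe, possibly different, $\theta'$ has norm at most $C\rho^j$. If $u_t=K(\widehat\theta_t)x_t+\eta_t$ with safe estimates from time $a$ on, Young's convolution inequality gives
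$$\sum_{t=a}^b\|x_t\|^2\le C\Big(\|x_a\|^2+\sum_{t=a}^{b-1}\big(\|\varepsilon_t\|^2+\|\eta_t\|^2\big)\Big).\tag{4}$$

## 3 Impulse probing and truncated estimator

Under Assumption 2, the series $\sum_{j\ge0}\rho^j\|\varepsilon_j\|$ converges almost surely. Choose $s\ge1$ such that it exceeds $s$ with probability at most $1/(4m)$. Let
$$\psi_\lambda(y)=\max\{-\lambda,\min\{y,\lambda\}\},\qquad\lambda=C_0s,$$
where the constant $C_0$ is fixed in Appendix C.

The controller keeps an estimate $\widehat\theta\in\Theta$, initially arbitrary, and plays $u_t=K(\widehat\theta)x_t+\eta_t$. The probe $\eta_t$ is zero except where specified. An *experiment* with budget $r\ge2$ and $N$ rounds has three steps.

1. **Coarse probing.** Run for $(m+1)(n+1)$ steps, numbered from zero. At step $i(n+1)$, for $i=1,\dots,m$, set $\eta=\sqrt r\,e_i$. Let $\theta^{\rm c}$ be a least-squares estimate over $\Theta$ from these steps. If $\|\widehat\theta-\theta^{\rm c}\|>\kappa$, replace $\widehat\theta$ by $\theta^{\rm c}$.

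2. **Fine probing.** Keep the gain $K'=K(\widehat\theta)$ and run $N$ rounds of $m$ slots. In slot $i$, wait $w=\lceil2\log r/\log(1/\rho)\rceil$ steps. Then apply $\eta_t=\sigma\sqrt{r/N}\,e_i$ with a fresh uniform sign $\sigma$, and run $n$ more steps. Record $\sigma x_{t+1},\dots,\sigma x_{t+n+1}$.

3. **Truncated estimation.** The records give $N$ measurements $y_1,\dots,y_N$ of each entry of $\sqrt{r/N}\,\Gamma(\theta)$, where
$$\Gamma(\theta)=[B,\ (A+BK')B,\ \dots,\ (A+BK')^nB].$$
Estimate the entry by a root $\widehat\mu$ of $\sum_b\psi_\lambda(y_b-\widehat\mu)=0$, and rescale to obtain $\widehat\Gamma$. Let $\theta^{\rm f}$ minimize $\|\Gamma(\cdot)-\widehat\Gamma\|$ over $\Theta$. If $\|\theta^{\rm f}-\theta^{\rm c}\|\le\kappa$, replace $\widehat\theta$ by $\theta^{\rm f}$.

The experiment uses probing energy $\sum\|\eta_t\|^2=2mr$ and has deterministic length $T_0\le CN\log r$. The signs symmetrize the noise, so truncation creates no bias, even for skewed laws.

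### 3.1 Main Result

**Theorem 1** (Regret upper bound). *Suppose Assumptions 1 and 2 hold, $r\ge C$ and $N\ge1$. Run one experiment at time zero and keep the resulting gain. Then, for all $\theta\in\Theta$, $T\ge1$ and $y>0$,*
$$\mathbb P_\theta\Big(\mathcal R_T>C\big(r+y^2/r\big)\Big)\le\underbrace{C\,\mathbb P(|W_T|>y)}_{\text{random-walk tail}}+\underbrace{\mathbb P(V_{T_0}>cr)+Ce^{-cN}}_{\text{burn-in}} .$$

**Theorem 2** (Regret lower bound). *Suppose Assumptions 1 and 3 hold. For every controller, even one that knows $T$ and the noise law, and all $T\ge1$, $r\ge1$,*
$$\sup_{\theta\in\Theta}\mathbb P_\theta(\mathcal R_T>r)\ge c\,\mathbb P(|W_T|>Cr).$$

**Remark 2** (Why $W_T$ appears). Probing energy $r$ leaves a gain error of order $|Z|/\sqrt r$, with $Z$ Gaussian. The subsequent regret is about $Z^2V_T/r$. The total is therefore of order $r$ when $|Z|\sqrt{V_T}\lesssim r$, and $Z\sqrt{V_T}$ has the law of $W_T$.

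Let $q_T(\delta)$ be the $(1-\delta)$-quantile of $|W_T|$. Let $r_T^\star(\delta)$ be the infimum of those $r$ for which some controller has $\sup_\Theta\mathbb P_\theta(\mathcal R_T>r)\le\delta$.

**Corollary 1** (Minimax quantiles). *Under Assumptions 1–3, for every sufficiently small $\delta$ and all $T$ above a threshold depending on $\delta$ and the noise law,*
$$c\,q_T(C\delta)\le r_T^\star(\delta)\le C\,q_T(c\delta).$$

We next consider an infinite trajectory. A *regular rate* is a nondecreasing function $g\ge1$ with
$$1<\liminf_{t\to\infty}\frac{g(2t)}{g(t)}\le\limsup_{t\to\infty}\frac{g(2t)}{g(t)}<\infty .$$

**Theorem 3** (Almost sure regret). *Suppose Assumptions 1 and 2 hold, and let $g$ be a regular rate.*

*(i) Suppose $W_T=O(g(T))$ almost surely. At each sufficiently large time $2^k$, start an experiment with $r=g(2^k)$ and $N=k$. Then $\mathcal R_T=O(g(T))$ almost surely for every $\theta\in\Theta$.*

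*(ii) Otherwise, under Assumption 3, every controller has $\limsup_T\mathcal R_T/g(T)=\infty$ almost surely for Lebesgue-almost every controllable $\theta$.*

### 3.2 Examples

**Noise with a bounded moment.** This is the setting of Lu et al. [2026], now with an adaptive policy.

**Corollary 2** (Heavy-tail-dependent regret). *Suppose Assumption 1 holds and $\gamma\in(0,2]$. Define $r^\star_{T,\gamma}(\delta)$ as $r_T^\star(\delta)$, with the supremum also taken over all laws satisfying $\mathbb E\|\varepsilon\|^\gamma\le1$. For $T\ge2$ and $C(\log T)^4/T\le\delta\le c$,*
$$r^\star_{T,\gamma}(\delta)\asymp(T/\delta)^{1/\gamma}.$$

The lower bound uses symmetric noise. By Proposition 1, the minimax quantile of $J_T-J_T^\star$ over centered laws is therefore also of order $T^{1/\gamma}$, for $\gamma\in(1,2]$ and fixed small $\delta$.

**Strong laws for regret.** Call a regular rate $g$ *attainable* if some controller has $\mathcal R_T=O(g(T))$ almost surely for every $\theta\in\Theta$.

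**Corollary 3** (Necessary and sufficient moments). *Suppose Assumptions 1–3 hold.*

*(i) For $\gamma\in(0,2)$, the rate $T^{1/\gamma}$ is attainable if and only if $\mathbb E\|\varepsilon\|^\gamma<\infty$.*

*(ii) The rate $\sqrt{T\log\log T}$ is attainable if and only if $\mathbb E\|\varepsilon\|^2<\infty$. No regular rate $g(T)=o(\sqrt{T\log\log T})$ is attainable.*

In particular, the average regret can be kept bounded exactly when the noise is integrable, although the cost is quadratic.

**Unknown tails.** The budget $r$ depends on the tails. Over moment classes this dependence cannot be removed.

**Corollary 4** (Price of adaptation). *Suppose Assumption 1 holds, $\gamma\in(0,2)$ and $T,r\ge1$. Suppose a controller has $\mathbb P_\theta(\mathcal R_T\le r)\ge1/2$ for all $\theta\in\Theta$ under standard Gaussian noise. Then, for some symmetric law depending on $T$ with $\mathbb E\|\varepsilon\|^\gamma\le C$,*
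$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(\mathcal R_T>c\,T^{2/\gamma}/r\big)\ge c .$$

For $\sqrt T\le r\le T^{1/\gamma}$, Theorem 1 attains both orders, $r$ and $T^{2/\gamma}/r$, at any fixed confidence and all large $T$. The trade-off is therefore sharp.

## 4 Conclusion and discussion

Under Assumptions 1–3, the optimal regret of adaptive LQR has the size of one random walk built from the noise, both in large-horizon quantiles and almost surely. Classical limit theorems for that walk then give the regret rates with and without a variance.

Several limitations remain. We do not track the dependence on dimension, which Simchowitz and Foster [2020] determine for Gaussian noise. The burn-in terms are not claimed to be sharp, and they can dominate at very small $\delta$. The controller uses impulses of size $\sqrt r$, so bounded actuators need a different analysis. Finally, the upper bounds cover Pareto noise, but the lower bounds for a fixed law exclude densities with jumps, for which smaller regret may be possible.

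## References

Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

D. F. Delchamps. Analytic feedback control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, 29, 1984.

M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. Optimism-based adaptive regulation of linear-quadratic systems. arXiv:1711.07230, 2017.

M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. On adaptive linear-quadratic regulators. arXiv:1806.10749, 2018.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

O. Granichin. Linear regression and filtering under nonstandard assumptions (arbitrary noise). *IEEE Transactions on Automatic Control*, 49, 2004.

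P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

K. Ito and T. Tsuchiya. Online control of linear systems under unbounded noise. arXiv:2402.10252, 2024.

V. Kanakeri and A. Mitra. Outlier-robust linear system identification under heavy-tailed noise. arXiv:2501.00421, 2025.

T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Advances in Applied Mathematics*, 7, 1986.

J. Lu, B. Pan, Y. Wang, L. Xu, B. Jiang, and L. Kong. Robust empirical risk minimization from a single dependent trajectory: Non-asymptotic theory under infinite variance. *STAI-X*, 2026.

Y. Lu and Y. Mo. Almost surely $\sqrt T$ regret bound for adaptive LQR. arXiv preprint, 2023.

H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

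M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

F. Wang and L. Janson. Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics. arXiv preprint, 2022.

J. Wang, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. arXiv:2503.00419, 2025.

J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54, 2005.

X. Yang and S. Shin. Learning linear systems under heavy-tailed noise: A non-asymptotic analysis from a single trajectory. arXiv:2610.00637, 2026.

## A Proof of Proposition 1

Let $x_t^\star$ be the state under the Riccati controller and $d_t=x_t-x_t^\star$. Then $d_0=0$ and $d_{t+1}=Fd_t+B(u_t-Kx_t)$. Thus $v_t=2Pd_{t+1}$ is $\mathcal F_t$-measurable, and $\sum_{t\le T}\|v_t\|^2\le C'\mathcal R_T$ for a constant $C'$. Summing (3) along both trajectories gives
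$$J_T-J_T^\star-\mathcal R_T=S,\qquad S=\sum_{t=0}^T v_t^\top\varepsilon_t .$$

For $L>0$, let $S_L$ retain only the terms with $\sum_{j\le t}\|v_j\|^2\le C'L$. Martingale differences $X_t$ satisfy $\mathbb E|\sum X_t|^\gamma\le2\sum\mathbb E|X_t|^\gamma$ for $1\le\gamma\le2$ [von Bahr and Esseen, 1965]. Together with Hölder's inequality, this gives
$$\mathbb E|S_L|^\gamma\le CT^{1-\gamma/2}L^{\gamma/2}.$$

Suppose $|S|>\mathcal R_T/2+y$. Take the smallest $L\in\{y,2y,4y,\dots\}$ with $\mathcal R_T\le L$. Then $S=S_L$ and $|S_L|>L/4$. By Markov's inequality and a sum over $L$, this has probability at most $CT^{1-\gamma/2}y^{-\gamma/2}$. Choose $y=C\delta^{-2/\gamma}T^{2/\gamma-1}$. □

## B Proof of Lemma 1

**Lemma 1.** *Suppose Assumption 1 holds. Let $v$ be the sum of $\|\varepsilon_t\|^2$ over Step 1. There is $c_0\in(0,1]$ such that $v\le c_0r$ implies $\|\theta^{\rm c}-\theta\|\le\kappa/2$, whatever the initial state and estimate. The estimates held after Steps 1 and 3 are then safe.*

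*Proof.* During Step 1, $x_{t+1}=Gx_t+B\eta_t+\varepsilon_t$, where $G=A+BK(\widehat\theta)$. The pair $(G,B)$ is controllable. Let $\sum_{i=0}^n\chi_iz^i$ be the characteristic polynomial of $G$, with $\chi_n=1$.

For a unit vector $(a,b)\in\mathbb R^{n+m}$, put $y_t=a^\top x_t+b^\top\eta_t$. The Cayley–Hamilton theorem eliminates $x_t$ and gives
$$\sum_{i=0}^n\chi_iy_{t+i}=\sum_{j=0}^n\beta_j\eta_{t+j}+O(\sqrt v),\qquad \beta_j=\chi_jb^\top+\sum_{i>j}\chi_ia^\top G^{i-1-j}B .$$
If all $\beta_j$ vanish, reading them from $j=n$ downward gives $b=0$ and $a^\top G^jB=0$ for $j<n$. Controllability then gives $a=0$, which is impossible. By compactness, $|\beta_je_i|\ge c$ for some $i,j$.

Take $t=i(n+1)-j$. The window $[t,t+n]$ lies in Step 1 and contains only the $i$-th impulse. Hence $\max_t|y_t|\ge c\sqrt r-C\sqrt v$.

The map $(x,\eta)\mapsto(x,K(\widehat\theta)x+\eta)$ has a uniformly bounded inverse. So, for small $c_0$, the matrix $X$ with columns $(x_t,u_t)$ satisfies $XX^\top\succeq cr\,\mathrm{Id}$. Least-squares optimality gives $\|(\theta^{\rm c}-\theta)X\|\le2\sqrt v$. Therefore
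$$\|\theta^{\rm c}-\theta\|\le C\sqrt{v/r}\le\kappa/2$$
for small $c_0$. Both later estimates are within $\kappa$ of $\theta^{\rm c}$ by construction. □

## C Proof of Lemma 2

Call a round *quiet* if $\sum_{j=0}^{w+n}\rho^j\|\varepsilon_{t+n-j}\|\le s$ at each of its $m$ impulse times $t$. Different slots use disjoint noise variables, so rounds are independently quiet with probability at least $3/4$. By Hoeffding's inequality,
$$\mathbb P(\text{fewer than }N/2\text{ rounds are quiet})\le e^{-N/8}.\tag{5}$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Each experiment has an associated random variable $\zeta\ge1$ such that, for all $T$ and $y>0$,*
$$\mathbb P(\zeta>\sqrt N/6)\le Ce^{-cN},\qquad \mathbb P(\zeta\sqrt{V_T}>3y)\le C\,\mathbb P(|W_T|>y).\tag{6}$$
*The final estimate satisfies $\|\widehat\theta-\theta\|\le C\zeta/\sqrt r$ whenever the following conditions hold:*

- *the hypothesis of Lemma 1 is satisfied;*
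- *the initial state and all noise vectors of Step 2 have norm at most $r^2$;*
- *at least $N/2$ rounds are quiet, and $\zeta\le\sqrt N/6$.*

*Proof.* Let $\bar x_t$ be the trajectory in Step 2 with the same initial state, gain and noise, but with no probes. It does not depend on the signs of this experiment. By linearity, the measurements of an entry $\mu$ of $\sqrt{r/N}\,\Gamma(\theta)$ are
$$y_b=\mu+\sigma_b\xi_b+o_b,\qquad b=1,\dots,N.$$
Here $\xi_b$ is a coordinate of $\bar x$, and $o_b$ is the contribution of earlier impulses in Step 2. Define
$$\zeta=1+\max_{\text{entries}}\frac1{\lambda\sqrt N}\Big|\sum_b\sigma_b\psi_\lambda(\xi_b)\Big| .$$

Condition on the entire noise sequence and all earlier signs. Hoeffding's inequality gives $\mathbb P(\zeta>1+z)\le Ce^{-z^2/2}$, which proves the first bound in (6). It also gives $\mathbb P(\zeta>3z)\le C\,\mathbb P(|Z_0|>z)$ for all $z\ge0$: this is trivial for $z\le1$, and otherwise $3z\ge1+2z$. Taking $z=y/\sqrt{V_T}$ and averaging proves the second bound.

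Now assume the three conditions. The gain comes from a safe estimate and $\rho^w\le r^{-2}$, so
$$|o_b|\le C\rho^w\sqrt{r/N}\le C/\sqrt N=:\bar o .$$
The initial state and the noise before a slot contribute at most $C\rho^wr^2\le C$ to $\xi_b$. In a quiet round, therefore, $|\xi_b|\le Cs$. Fix $C_0$ so that this is at most $\lambda/2$.

Put $a=3\lambda\zeta/\sqrt N\le\lambda/2$. The function $\psi_\lambda$ is odd, nondecreasing, and equal to the identity on $[-\lambda,\lambda]$. Hence
$$\sum_b\psi_\lambda(y_b-\mu-a-\bar o)\le\sum_b\psi_\lambda(\sigma_b\xi_b-a)\le\sum_b\sigma_b\psi_\lambda(\xi_b)-\frac{Na}2<0 .$$
The symmetric argument gives $|\widehat\mu-\mu|\le a+\bar o$. Consequently,
$$\|\Gamma(\theta^{\rm f})-\Gamma(\theta)\|\le2\|\widehat\Gamma-\Gamma(\theta)\|\le C\zeta/\sqrt r .$$

The first block of $\Gamma$ is $B$. Let $\Gamma_-$ and $\Gamma_+$ be its first and last $n$ blocks, and let $G=A+BK'$. Use the superscript ${\rm f}$ for the same objects at $\theta^{\rm f}$. Since $G\Gamma_-=\Gamma_+$,
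$$(G^{\rm f}-G)\Gamma_-=\Gamma^{\rm f}_+-\Gamma_+-G^{\rm f}(\Gamma^{\rm f}_--\Gamma_-).$$
Controllability and compactness give $\Gamma_-\Gamma_-^\top\succeq c\,\mathrm{Id}$. Thus $\|\theta^{\rm f}-\theta\|\le C\zeta/\sqrt r$.

If $\theta^{\rm f}$ is rejected, Lemma 1 implies $\|\theta^{\rm f}-\theta\|>\kappa/2$. The retained estimate then has error at most $2\kappa\le4\|\theta^{\rm f}-\theta\|$. □

## D Proof of Lemma 3

Write
$$D_t(\theta)=\sum_{j\le t}\|u_j-K(\theta)x_j\|^2,\qquad U_t=\sum_{j\le t}\|x_j\|^2 .$$
Under $\mathbb P_\theta$ we have $\mathcal R_t\ge\lambda_{\min}(R)D_t(\theta)$, so it suffices to prove lower bounds for $D_t$.

Let $\mathcal B'$ be a closed ball of controllable pairs with invertible $A$, and let $\mathcal B$ be a smaller concentric ball. For $i=1,\dots,n$, put $\Delta_i=e_ie_1^\top\in\mathbb R^{n\times m}$ and
$$\theta_i^\pm=\big(A\mp h\Delta_iK(\theta),\ B\pm h\Delta_i\big).$$

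**Lemma 3.** *Suppose Assumption 3 holds. There are $h_0\in(0,1]$ and $c_1,C_1>0$, depending only on $\mathcal B,\mathcal B',Q,R$, such that the following hold for every controller, $\theta\in\mathcal B$ and $0<h\le h_0$.*

*(a) For every $t$ there is an $\mathcal F_t$-measurable index $i_t$ such that, for both signs and all $i$,*
$$\sqrt{D_t(\theta^\pm_{i_t})}\ge c_1h\sqrt{U_t}-\sqrt{D_t(\theta)},\qquad \sqrt{D_t(\theta^\pm_i)}\le C_1h\sqrt{U_t}+\sqrt{D_t(\theta)} .$$

*(b) For every stopping time $\tau$ and $E\in\mathcal F_\tau$ with $E\subset\{\tau<\infty\}$,*
$$\mathbb E_\theta\big[e^{-\mathcal Ih^2D_{\tau-1}(\theta)/2}\mathbf 1_E\big]\le\tfrac12\big(\mathbb P_{\theta_i^+}(E)+\mathbb P_{\theta_i^-}(E)\big).$$

*(c) Under $\mathbb P_\theta$, $V_t\le C_1(U_t+D_t(\theta))$.*

*(d) Each map $\theta\mapsto\theta_i^\pm$ sends $\mathcal B$ injectively into $\mathcal B'$ with Jacobian at least $1/2$.*

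*Proof.* Let a dot denote the derivative in $h$ at zero along $\theta_i^+$. The perturbation leaves $A+BK(\theta)$ unchanged, so $\dot F=B\dot K$. Differentiating the first equation in (2) and using the second gives $\dot P=F^\top\dot PF$. Since $F$ is stable, $\dot P=0$. Differentiating the second equation then gives
$$\dot K_i=-H^{-1}e_1e_i^\top PF .$$
Also $A=(\mathrm{Id}+BR^{-1}B^\top P)F$, so $F$ is invertible. Therefore $\sum_i\|\dot K_ix\|^2\ge c\|x\|^2$ for all $x$.

Let $i_t$ be the first maximizer of $\sum_{j\le t}\|\dot K_ix_j\|^2$. The maximum is at least $cU_t/n$. Uniformly on $\mathcal B$, we have $K(\theta_i^\pm)=K\pm h\dot K_i+O(h^2)$. The triangle inequality now proves (a) for small $h_0$.

For (b), the seed and $(x_1,\dots,x_t)$ have density $p_\theta=\prod_{j<t}f(x_{j+1}-Ax_j-Bu_j)$ with respect to a measure free of $\theta$. Replacing $\theta$ by $\theta_i^\pm$ shifts the $j$-th argument by $\mp h\Delta_i(u_j-Kx_j)$. Assumption 3 gives the pointwise inequality
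$$\tfrac12\big(p_{\theta_i^+}+p_{\theta_i^-}\big)\ge\sqrt{p_{\theta_i^+}p_{\theta_i^-}}\ge e^{-\mathcal Ih^2D_{t-1}(\theta)/2}p_\theta .$$
Integrate over $E\cap\{\tau=t\}$ and sum over $t$.

Part (c) follows from $\varepsilon_j=x_{j+1}-Fx_j-B(u_j-Kx_j)$. Part (d) holds because each map is the identity plus $h$ times a fixed smooth map. □

## E Proof of Theorem 1

Suppose that $V_{T_0}\le c_0r$, at least $N/2$ rounds are quiet, and $\zeta\le\sqrt N/6$. By (5) and (6), this event fails with probability at most $\mathbb P(V_{T_0}>c_0r)+Ce^{-cN}$.

Step 1 has bounded length and starts at zero. Its states therefore have norm at most $C\sqrt r$, which is at most $r^2$ for $r\ge C$. All later estimates are safe by Lemma 1. By (4), $U_{T_0}\le Cr$ and $U_T\le C(r+V_T)$.

During the experiment, $\|u_t-Kx_t\|\le C\|x_t\|+\|\eta_t\|$, so the regret there is at most $Cr$. Afterwards, Lemma 2 bounds the squared gain error by $C\min\{1,\zeta^2/r\}$. Hence
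$$\mathcal R_T\le Cr+C\min\{1,\zeta^2/r\}(r+V_T)\le C\big(r+\zeta^2V_T/r\big).$$
The second bound in (6) completes the proof. □

## F Proof of Theorem 2

Choose $\mathcal B'\subset\Theta$ and fix $\theta\in\mathcal B$. Put $p=\sup_{\theta'\in\Theta}\mathbb P_{\theta'}(D_T(\theta')>r)$. For $0<h\le h_0$, let
$$E_i=\{D_T(\theta)\le r,\ c_1^2h^2U_T>4r,\ i_T=i\}.$$
By Lemma 3(a), $D_T(\theta_i^\pm)>r$ on $E_i$ for both signs. Lemma 3(b) then gives $\mathbb P_\theta(E_i)\le e^{\mathcal Ih^2r/2}p$.

By Lemma 3(c), for a large constant $C_2$, the event $V_T>C_2r/h^2$ implies either $D_T(\theta)>r$ or one of the $E_i$. Thus
$$\mathbb P(V_T>C_2r/h^2)\le(n+1)e^{\mathcal Ih^2r/2}p .\tag{7}$$

Next, integrate $f(x+d)+f(x-d)\ge2e^{-\mathcal I\|d\|^2/2}f(x)$ over $\|x\|\le a$, with $\|d\|=3a$. The two shifted balls are disjoint and lie outside the original one. It follows that $\mathbb P(\|\varepsilon\|>a)\ge\frac12e^{-9\mathcal Ia^2/2}$. Since $V_T\ge\|\varepsilon_0\|^2$, taking $h=h_0$ in (7) gives $p\ge ce^{-Cr}$.

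Consequently, for a constant $C_3$ and every integer $j\ge1$,
$$\mathbb P(V_T>C_2r^2/j^2)\le Ce^{C_3j^2}p .$$
For $j\le h_0\sqrt r$, this is (7) with $h=j/\sqrt r$. For larger $j$, the right side is at least one.

Fix $\Lambda$ with $\Lambda^2>2C_3$. Represent $W_T$ as $Z\sqrt{V_T}$ with an independent standard Gaussian $Z$, and split according to $\Lambda(j-1)<|Z|\le\Lambda j$. This yields
$$\mathbb P\big(|W_T|>\Lambda\sqrt{C_2}\,r\big)\le Cp\sum_{j\ge1}e^{C_3j^2-\Lambda^2(j-1)^2/2}\le Cp .$$
Replacing $r$ by a constant multiple converts this bound for $D_T$ into the stated bound for $\mathcal R_T$. □

## G Proof of Theorem 3

Write $g_k=g(2^k)$. Regularity gives $g_{k+1}\le Cg_k$ and $g_{k+l}\ge c\beta^lg_k$ for some $\beta>1$ and all $k,l\ge0$.

The condition $W_T=O(g(T))$ almost surely is equivalent to
$$\sum_k\mathbb P(|W_{2^k}|>\Lambda g_k)<\infty\quad\text{for some }\Lambda<\infty .\tag{8}$$
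Indeed, (8) implies the bound by Lévy's maximal inequality and the first Borel–Cantelli lemma. For the converse, apply the second Borel–Cantelli lemma to the independent increments $W_{2^{k+1}}-W_{2^k}$, each of which has the law of $W_{2^k}$.

**Part (i).** Experiment $k$ lasts $O(k^2)$ steps, so it ends before time $2^{k+1}$ when $k$ is large. Let $\zeta_k$ be its variable from Lemma 2.

Assumption 2 gives $\sum_k\mathbb P(\|\varepsilon\|^2>cg_k)<\infty$ for every $c>0$. Together with (5), (6) and (8), the Borel–Cantelli lemma shows that almost surely, for all large $k$:

- the hypothesis of Lemma 1 holds;
- at least half of the rounds are quiet, and $\zeta_k\le\sqrt k/6$;
- $\zeta_k^2V_{2^{k+2}}\le Cg_k^2$.

All estimates are therefore safe after a finite random time. By (4) and $\sum_{j\le k+1}g_j\le Cg_k$, for large $k$,
$$U_{2^{k+2}}\le C(g_k+V_{2^{k+2}})\le Cg_k^2 .$$
So the states and noise vectors in experiment $k$ eventually have norm at most $g_k^2$. Lemma 2 bounds its estimation error by $C\zeta_k/\sqrt{g_k}$, which tends to zero.

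This estimate is thus eventually within $\kappa$ of the next coarse estimate. It is then kept until experiment $k+1$ ends, which is before time $2^{k+2}$. The regret incurred while it is in use is at most
$$Cg_{k+1}+C\min\{1,\zeta_k^2/g_k\}\,(g_k+V_{2^{k+2}})\le Cg_k .$$
Summing over $2^k\le T$ proves (i).

**Part (ii).** Assume that (8) fails, and let
$$S(\theta)=\{D_t(\theta)\le g(t)\text{ for all }t\}.$$
We show that $\mathbb P_\theta(S(\theta))=0$ for almost every $\theta\in\mathcal B$. This suffices, because the argument applies to every integer multiple of $g$, and countably many balls $\mathcal B$ cover almost all systems.

*Step 1: nearly disjoint events.* Define the stopping times
$$\tau_j=\inf\{t:U_t>2^jg(t)\},\qquad \nu(\theta')=\inf\{t:D_t(\theta')>4g(t)\}.$$
Let $h_j=3\cdot2^{-j/2}/c_1$, for $j\ge j_0$ with $j_0$ so large that Lemma 3 applies. Choose a positive integer $j_1$ with $3(C_1/c_1)2^{-j_1/2}\le1$. Put
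$$E_j(\theta)=\{\tau_j<\tau_{j+1},\ D_t(\theta)\le g(t)\text{ for all }t\le\tau_j\},$$
$$G_j(\theta')=\{\tau_{j-j_1}\le\nu(\theta')\le\tau_j<\tau_{j+1}\}.$$
Note that $E_j(\theta)\in\mathcal F_{\tau_j}$ and that $\tau_j<\infty$ on this event.

On $E_j(\theta)\cap\{i_{\tau_j}=i\}$, apply Lemma 3(a) with $h=h_j$. Its first inequality gives $D_{\tau_j}(\theta_i^\pm)>4g(\tau_j)$. Its second gives $D_t(\theta_i^\pm)\le4g(t)$ for $t<\tau_{j-j_1}$. Hence $G_j(\theta_i^\pm)$ occurs for both signs.

For fixed $\theta'$, at most $j_1+1$ of the events $G_j(\theta')$ can occur. Indeed, if $G_j$ and $G_{j'}$ both occur with $j'>j+j_1$, then
$$\nu\le\tau_j<\tau_{j+1}\le\tau_{j'-j_1}\le\nu,$$
a contradiction.

*Step 2: averaging over systems.* Put $a_j=2^{-j}g(\tau_j)$ and $C_4=9\mathcal I/(2c_1^2)$. Lemma 3(b) gives
$$\mathbb E_\theta\big[e^{-C_4a_j}\mathbf 1_{E_j(\theta)}\big]\le\frac12\sum_{i,\pm}\mathbb P_{\theta_i^\pm}\big(G_j(\theta_i^\pm)\big).$$
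Integrate over $\mathcal B$, change variables by Lemma 3(d), and sum over $j\ge j_0$. By Step 1, the result is at most $2n(j_1+1)\operatorname{vol}(\mathcal B')$. Thus, for almost every $\theta$, almost surely on $S(\theta)$,
$$\sum_{j\ge j_0:\ \tau_j<\tau_{j+1}}e^{-C_4a_j}<\infty .\tag{9}$$

*Step 3: return to the noise.* List the powers of two in $[\tau_j,\tau_{j+1})$ by $l=0,1,\dots$. For the $l$-th one, $2^k$, we have $U_{2^k}\le2^{j+1}g_k$, and so
$$g_k^2/U_{2^k}\ge2^{-j-1}g_k\ge c\beta^la_j .$$
For a large constant $\Lambda$, these $k$ contribute at most $\sum_le^{-C_4\beta^la_j}$ to the series $\sum_k\exp(-\Lambda g_k^2/U_{2^k})$. This contribution is always finite. It is at most $Ce^{-C_4a_j}$ when $a_j\ge1$, and (9) leaves only finitely many other $j$.

The times $2^k<\tau_{j_0}$ also contribute a finite amount, since there $g_k^2/U_{2^k}\ge2^{-j_0}g_k$. So the series converges. On $S(\theta)$, Lemma 3(c) gives $V_{2^k}\le C\max\{U_{2^k},g_k\}$. After enlarging $\Lambda$,
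$$\sum_k\exp(-\Lambda g_k^2/V_{2^k})<\infty\qquad\text{almost surely on }S(\theta).$$

Suppose $\mathbb P_\theta(S(\theta))>0$. Then the independent $[0,1]$-valued variables
$$Y_k=\exp\Big(-\frac{\Lambda g_{k+1}^2}{V_{2^{k+1}}-V_{2^k}}\Big)$$
are summable with positive probability. Since $\mathbb Ee^{-\sum Y_k}\le e^{-\sum\mathbb EY_k/2}$, we obtain $\sum\mathbb EY_k<\infty$. The Gaussian tail bound gives
$$\mathbb P\big(|W_{2^k}|>\sqrt{2\Lambda}\,g_{k+1}\big)\le2\,\mathbb EY_k .$$
Hence (8) holds, a contradiction. □

## H Proofs of Corollaries 1–4

**Corollary 1.** Since $V_T\to\infty$ almost surely, $q_T(\delta')\to\infty$ for each fixed $\delta'\in(0,1)$. Theorem 2 then gives the lower bound.

For the upper bound, use Theorem 1 with $r=y=q_T(c\delta)$ and $N=\lceil C\log(1/\delta)\rceil$. The first and third terms are at most $\delta/3$ each. For large $r$, the second satisfies
$$\mathbb P(V_{T_0}>cr)\le T_0\,\mathbb P(\|\varepsilon\|^2>cr/T_0)\le CN\log r\cdot\mathbb P(\|\varepsilon\|>r^{1/3}).$$
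This tends to zero by Assumption 2. □

**Corollary 2.** The series defining $s$ has a uniformly bounded moment of order $\min\{\gamma,1\}$, so one $s$ serves the whole class. Subadditivity gives $\mathbb EV_T^{\gamma/2}\le T$, and hence $\mathbb E|W_T|^\gamma\le T$.

Use Theorem 1 with $r=y=(CT/\delta)^{1/\gamma}$ and $N=\lceil C\log(1/\delta)\rceil$. The first and third terms are at most $\delta/3$ each. In the stated range of $\delta$, the second is at most
$$T_0(cr)^{-\gamma/2}\le C(\log T)^2\sqrt{\delta/T}\le\delta/3 .$$

For the lower bound, take
$$\varepsilon=\sigma_0(\xi+\chi\,\pi^{-1/\gamma}e_1),\qquad \xi\sim N(0,\mathrm{Id}),\tag{10}$$
where $\chi$ is independent of $\xi$, equals $\pm1$ with probability $\pi/2$ each, and is zero otherwise. For a small $\sigma_0$ depending only on $n$ and $\gamma$, this law belongs to the class. It satisfies Assumption 3 with $\mathcal I=\sigma_0^{-2}$, whatever $\pi$ is.

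Each noise vector has norm at least $\sigma_0\pi^{-1/\gamma}$ with probability at least $\pi/2$. For $T\pi\le1$, this gives $\mathbb P(|W_T|>\sigma_0\pi^{-1/\gamma})\ge cT\pi$. Take $\pi=C\delta/T$ with $C$ large and apply Theorem 2. □

**Corollary 3.** The increments $X=Z_0\|\varepsilon_0\|$ of $W_T$ are symmetric and nondegenerate, and they have the same finite moments as $\|\varepsilon\|$. We use two classical results [Petrov, 1995].

By the Marcinkiewicz–Zygmund law, for $0<\gamma<2$, $\limsup|W_T|/T^{1/\gamma}$ is zero if $\mathbb E|X|^\gamma<\infty$ and infinite otherwise. By the Hartman–Wintner law and Strassen's converse,
$$\limsup_{T\to\infty}\frac{|W_T|}{\sqrt{2T\log\log T}}=(\mathbb EX^2)^{1/2}\in(0,\infty].$$
Both hold almost surely. Apply Theorem 3, noting that $\Theta$ has positive measure. □

**Corollary 4.** Use (10) with $\sigma_0=1$ and $\pi=1/T$. Put $M=T^{1/\gamma}$ and $\tau=\inf\{t:\|x_t\|\ge M\}$. Choose $\mathcal B'\subset\Theta$ and fix $\theta\in\mathcal B$.

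The first time $t_1$ with $\chi\ne0$ is less than $T$ with probability at least $1-1/e$. It is independent of the Gaussian components and the seed. Through time $t_1$, the states and inputs coincide with those under Gaussian noise. At least one of the two signs of the shock gives $\|x_{t_1+1}\|\ge M$. Therefore
$$\mathbb P_\theta\big(\tau\le T,\ D_{\tau-1}(\theta)\le Cr\big)\ge\tfrac14(1-1/e)>\tfrac18 .$$

Take $h=h_0/\sqrt r$ and $a=c_1hM/3$. On this event, Lemma 3(a) shows that either $D_\tau(\theta)>a^2$, or $D_\tau(\theta^\pm_{i_\tau})>a^2$ for both signs. Splitting the second case by the value of $i_\tau$ and applying Lemma 3(b) gives
$$\tfrac18\le(1+ne^{C})\sup_{\theta'\in\Theta}\mathbb P_{\theta'}\big(D_T(\theta')>a^2\big).$$
Since $a^2=cT^{2/\gamma}/r$, the claim follows. □
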